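# A Short Proof of the Interpolation Identity Underlying Multivariate Discrete Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Nagy and Prékopa (2000, Theorem 3.1) writes a function of $s$ variables as a Lagrange polynomial plus an explicit residual made of divided differences. The interpolation points form a simplicial part of a grid, extended along the coordinate axes. The original proof is an induction on $s$ that splits and regroups multiple sums. We give a direct proof. By linearity it is enough to treat a product of univariate Newton polynomials. For such a product, one term of the formula equals the function value and all the others vanish. The theorem is obtained in full: for any dimension, any order $m\ge 1$, distinct nodes in any order, any choice of the extra nodes on the axes, and any real function defined at the points that occur in the formula.

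**Keywords:** Discrete moment problem, Multivariate Lagrange interpolation, Divided differences, Newton basis, Expectation bounds

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_s)$ be a random vector with values in a known grid $Z=Z_1\times\dots\times Z_s$, where $Z_j=\{z_{j0},\dots,z_{jn_j}\}$. Suppose that its distribution is unknown, but the moments $\mu_\alpha=E[X_1^{\alpha_1}\cdots X_s^{\alpha_s}]$ are given for all $\alpha$ in

$$H=\{\alpha\in\mathbb Z_+^s\mid \alpha_1+\dots+\alpha_s\le m\}\cup\{k\mathbf e_j\mid m\le k\le m_j,\ j=1,\dots,s\}.$$

Here $\mathbf e_j$ is the $j$th unit vector and $1\le m\le m_j\le n_j$. The best bounds for $E[f(\mathbf X)]$ under this information are the optimum values of the linear programs

$$\min(\max)\ \sum_{\mathbf z\in Z}f(\mathbf z)p_{\mathbf z}\quad\text{subject to}\quad \sum_{\mathbf z\in Z}z_1^{\alpha_1}\cdots z_s^{\alpha_s}p_{\mathbf z}=\mu_\alpha\ \ (\alpha\in H),\qquad p_{\mathbf z}\ge0. \tag{1}$$

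A basis of (1) is dual feasible in the minimization problem precisely when the polynomial interpolating $f$ at the basic points does not exceed $f$ on $Z$. One therefore wants a formula for the interpolation error from which its sign can be read off.

Prékopa (1998) gave such a formula for moments of total order at most $m$. Nagy and Prékopa (2000) extended it to allow higher marginal moments; the journal version is Mádi-Nagy and Prékopa (2004). The extended formula is their Theorem 3.1, and their dual feasible bases are derived from it. We know of no proof besides the authors' own, and we refer throughout to the text of the 2000 report. That proof first establishes an auxiliary identity (their Lemma 3.2). It then splits the sums and recombines the pieces, by repeated use of the univariate remainder formula, until the $(s-1)$-variate statement appears. The calculation occupies their displays (38)–(54).

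The proof below has no induction, rearranges no sum, and does not use the univariate remainder formula. It evaluates each term on a product of Newton polynomials and finds the single term that survives. The only further fact needed is that a nonincreasing sequence ending in $0$ either starts at or below $m$, or crosses the level $m$ exactly once.

The ingredients have a long history. Newton-type formulas on triangular grids go back to Biermann (1903). For generalizations, including remainders in partial divided differences, see Stancu (1957) and Stancu and Taşcu (2004). The product Newton basis is a standard tool for interpolation on downward closed index sets; see Dyn and Floater (2014). Splitting a set of multi-indices into disjoint cones, which is in effect what our last step does, is an idea found in Janet (1920). Closest in spirit is the work of Gong, Jiang, Li and Zhang (2015). They attach the terms of an error formula to cones of monomial exponents, in order to prove that error formulas of a certain shape exist in ideal interpolation. Our contribution is only the proof of the explicit identity of Nagy and Prékopa.

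The paper is arranged as follows. Section 2 computes the divided differences of univariate Newton polynomials. Section 3 states and proves the theorem. Section 4 recalls how it yields a bound in problem (1), and Section 5 illustrates the proof in two variables.

## 2 Divided Differences of Newton Polynomials

Let $V$ be a set of $k+1$ distinct reals. The divided difference $[V;g]$ is the coefficient of $t^k$ in the polynomial of degree at most $k$ that agrees with $g$ on $V$. The multivariate divided difference $[V_1;\dots;V_s;f]$ is obtained by applying this operation in each variable. Its total order is $\sum_j(|V_j|-1)$. It is linear in $f$, and

$$[V_1;\dots;V_s;f]=\prod_{j=1}^s[V_j;g_j]\qquad\text{if } f(t_1,\dots,t_s)=\prod_{j=1}^s g_j(t_j). \tag{2}$$

For each $j$, let $z_{j0},\dots,z_{jn_j}$ be distinct reals, in any order. For a point $\mathbf z=(z_1,\dots,z_s)$ write

$$Z_{jk}=\{z_{j0},\dots,z_{jk}\},\qquad Z'_{jk}=\{z_{j0},\dots,z_{jk},z_j\},\qquad \omega_{jk}(t)=\prod_{l=0}^{k-1}(t-z_{jl}),$$

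with $\omega_{j0}=1$. A divided difference on $Z'_{jk}$ will always be multiplied by $\omega_{j(k+1)}(z_j)$. If $z_j$ repeats a node of $Z_{jk}$, this factor vanishes, and the product is read as $0$, as usual. The same convention applies to any other set of nodes to which $z_j$ is adjoined.

We write $\mathbf 1(P)$ for $1$ if $P$ is true and $0$ otherwise.

**Lemma 2.1** *For $0\le k\le n_j$ and $0\le a\le n_j+1$ we have*

$$[Z_{jk};\omega_{ja}]\;\omega_{jk}(z_j)=\mathbf 1(a=k)\,\omega_{ja}(z_j), \tag{3}$$

$$[Z'_{jk};\omega_{ja}]\;\omega_{j(k+1)}(z_j)=\mathbf 1(a>k)\,\omega_{ja}(z_j). \tag{4}$$

**Proof.** If $a\le k$, the monic polynomial $\omega_{ja}$ is its own interpolant. Its coefficient of $t^k$ is $\mathbf 1(a=k)$ and its coefficient of $t^{k+1}$ is $0$. This gives both formulas.

If $a>k$, then $\omega_{ja}$ vanishes on $Z_{jk}$, which gives (3), and also (4) when $z_j\in Z_{jk}$. When $z_j\notin Z_{jk}$, the interpolant of $\omega_{ja}$ on $Z'_{jk}$ has the roots $Z_{jk}$, so it equals $[Z'_{jk};\omega_{ja}]\,\omega_{j(k+1)}(t)$. Put $t=z_j$. $\square$

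## 3 The Interpolation Theorem

Let $m\ge1$ and $n_j\ge m-1$, and choose arbitrary sets

$$K_j=\{k_j^{(1)},\dots,k_j^{(|K_j|)}\}\subset\{m,\dots,n_j\},\qquad j=1,\dots,s.$$

The subscript set is $I=I_0\cup I_1\cup\dots\cup I_s$, where

$$I_0=\{\mathbf i\in\{0,\dots,m-1\}^s\mid i_1+\dots+i_s\le m\},\qquad I_j=\{k\mathbf e_j\mid k\in K_j\}.$$

The interpolation points are $Z_I=\{(z_{1i_1},\dots,z_{si_s})\mid\mathbf i\in I\}$. Put $K_{ji}=\{k_j^{(1)},\dots,k_j^{(i)}\}$, $K_{j0}=\emptyset$, and $Z_{jK}=\{z_{jk}\mid k\in K\}$ for a set $K$ of subscripts. The Lagrange polynomial is

$$\begin{aligned}L_I(\mathbf z)={}&\sum_{\mathbf i\in I_0}[Z_{1i_1};\dots;Z_{si_s};f]\prod_{j=1}^s\omega_{ji_j}(z_j)\\&+\sum_{j=1}^s\sum_{i=1}^{|K_j|}[Z_{10};\dots;Z_{j(m-1)}\cup Z_{jK_{ji}};\dots;Z_{s0};f]\;\omega_{jm}(z_j)\prod_{k\in K_{j(i-1)}}(z_j-z_{jk}).\end{aligned} \tag{5}$$

The residual function is $R_I=R_{1I}+R_{2I}$, where

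$$R_{1I}(\mathbf z)=\sum_{j=1}^s[Z_{10};\dots;Z_{j(m-1)}\cup Z_{jK_j}\cup\{z_j\};\dots;Z_{s0};f]\;\omega_{jm}(z_j)\prod_{k\in K_j}(z_j-z_{jk}) \tag{6}$$

and

$$\begin{aligned}R_{2I}(\mathbf z)=\sum_{h=1}^s\Bigg(&\sum_{\substack{i_h+\dots+i_s=m\\0\le i_h,\dots,i_s\le m-1}}[z_1;\dots;z_{h-1};Z'_{hi_h};Z_{(h+1)i_{h+1}};\dots;Z_{si_s};f]\;\omega_{h(i_h+1)}(z_h)\prod_{l=h+1}^s\omega_{li_l}(z_l)\\&+\sum_{j=h+1}^s[z_1;\dots;z_{h-1};Z'_{h0};Z_{(h+1)0};\dots;Z'_{j(m-1)};\dots;Z_{s0};f]\;\omega_{h1}(z_h)\,\omega_{jm}(z_j)\Bigg).\end{aligned} \tag{7}$$

In the divided differences with a distinguished position $j$, the dots on either side of that position stand for the one-point sets $Z_{l0}$. Formulas (5)–(7) are formulas (31), (33) and (34) of Nagy and Prékopa (2000), with the products abbreviated.

**Theorem 3.1** (Nagy and Prékopa) *Let $f$ be a real function defined at $\mathbf z\in\mathbb R^s$ and at the points that occur in (5)–(7). Then*

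$$L_I(\mathbf z)+R_I(\mathbf z)=f(\mathbf z). \tag{8}$$

**Proof.** Renumber $z_{jm},\dots,z_{jn_j}$ so that $k_j^{(1)},k_j^{(2)},\dots$ become $m,m+1,\dots,m_j$, where $m_j=m-1+|K_j|$. This changes no term. The terms of $L_I$ are now

$$[Z_{1i_1};\dots;Z_{si_s};f]\prod_{j=1}^s\omega_{ji_j}(z_j),\qquad\mathbf i\in I,$$

and the $j$th term of $R_{1I}$ is $[Z_{10};\dots;Z'_{jm_j};\dots;Z_{s0};f]\,\omega_{j(m_j+1)}(z_j)$.

*Step 1. It suffices to consider Newton products.* Fix $\mathbf z$. Both sides of (8) are linear in the values of $f$ on the grid $Z'_{1m_1}\times\dots\times Z'_{sm_s}$, where any undefined value may be set to $0$. The set $Z'_{jm_j}$ has at most $m_j+2$ points, so the polynomials $\omega_{j0},\dots,\omega_{j(m_j+1)}$, of degrees $0,\dots,m_j+1$, span all functions on it. Their products therefore span all functions on the grid, and we may assume that

$$f(t_1,\dots,t_s)=\omega_{1a_1}(t_1)\cdots\omega_{sa_s}(t_s),\qquad 0\le a_j\le m_j+1.$$

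*Step 2. Each term is $f(\mathbf z)$ or $0$.* By (2), each term is a product of $s$ univariate factors. By Lemma 2.1, the $j$th factor equals $\omega_{ja_j}(z_j)$ times an indicator. An entry $Z_{jk}$ imposes the condition $a_j=k$, an entry $Z'_{jk}$ imposes $a_j>k$, and an entry $z_j$ imposes nothing. Thus a term equals $f(\mathbf z)$ if its condition in the following table holds, and $0$ otherwise.

| Term | Condition |
|---|---|
| $L_I$, subscript $\mathbf i\in I$ | $\mathbf a=\mathbf i$ |
| $R_{1I}$, subscript $j$ | $\mathbf a=(m_j+1)\mathbf e_j$ |
| $R_{2I}$, first line, subscripts $h;\,i_h,\dots,i_s$ | $a_h>i_h$, and $a_l=i_l$ for $l>h$ |
| $R_{2I}$, second line, subscripts $h,j$ | $a_h>0$, $a_j\ge m$, and $a_l=0$ for the other $l>h$ |

*Step 3. Exactly one of the conditions holds.* Put

$$b_j=\min(a_j,m),\qquad \sigma_h=b_h+\dots+b_s,\qquad\sigma_{s+1}=0.$$

The inequality $\sigma_1\le m$ says that either $\mathbf a\in I_0$, or one $a_j$ is at least $m$ and all the others are $0$. Hence the first two rows supply exactly one true condition if $\sigma_1\le m$, and none otherwise.

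Now fix $h$, and label the term $(h,j)$ of the last row by the tuple $(i_h,\dots,i_s)$ with $i_j=m$ and zeros elsewhere. The last two rows then run once through all tuples of nonnegative integers with $i_h+\dots+i_s=m$ and $i_h<m$. In both rows the condition reads

$$b_h>i_h,\qquad b_l=i_l\quad(l>h).$$

The only possible tuple is $(m-\sigma_{h+1},b_{h+1},\dots,b_s)$, and it qualifies if and only if $0\le m-\sigma_{h+1}<b_h$. Hence this $h$ supplies exactly one true condition if $\sigma_{h+1}\le m<\sigma_h$, and none otherwise.

Since $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{s+1}=0$, either $\sigma_1\le m$, or $\sigma_{h+1}\le m<\sigma_h$ for exactly one $h$, and these cases exclude each other. So exactly one condition holds, and (8) follows. $\square$

**Remark 3.1** The proof did not assume that $L_I$ interpolates $f$ on $Z_I$; this follows from (8). Keep the notation of the proof, and let $\mathbf z=(z_{1a_1},\dots,z_{sa_s})$ with $\mathbf a\in I$. Then $\omega_{jk}(z_j)=0$ for $k>a_j$. Since $a_j\le m_j$, we get $R_{1I}(\mathbf z)=0$. A nonzero term of $R_{2I}(\mathbf z)$ would require $b_h>i_h$ and $b_l\ge i_l$ for $l>h$. This would give $\sigma_1>m$, which is impossible for $\mathbf a\in I$.

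## 4 The Resulting Bound for the Expectation

To show how (8) is used, we include the first application made by Nagy and Prékopa (2000, Theorem 4.1). The deduction is theirs. We return to the setting of Section 1 and take $|K_j|=m_j-m+1$.

**Theorem 4.1** (Nagy and Prékopa) *Let $z_{j0}<\dots<z_{jn_j}$ for each $j$. Suppose that each $K_j$ is a disjoint union of pairs of consecutive integers and, if $|K_j|$ is odd, the single element $m$. Suppose that the divided differences of $f$ on $Z$ of total order $m+1$ are nonnegative, as are those of order $m+|K_j|$ in the variable $z_j$ alone, $j=1,\dots,s$.*

*Then the columns of (1) belonging to $Z_I$ form a dual feasible basis of the minimization problem, and*

$$E[f(\mathbf X)]\ge E[L_I(\mathbf X)].$$

*The bound is sharp if this basis is also primal feasible.*

**Proof.** The polynomial $L_I$ contains only monomials with exponents in $H$, and $|H|=|Z_I|$. By Remark 3.1, such polynomials interpolate arbitrary data on $Z_I$. The square matrix formed by the chosen columns is therefore nonsingular.

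Let $\mathbf z\in Z$. We have $\omega_{jk}(z_j)\ge0$ for all $k$, since this product either vanishes or has only positive factors. If $z_j<z_{jm}$, then $\omega_{jm}(z_j)=0$. If $z_j\ge z_{jm}$, then $\prod_{k\in K_j}(z_j-z_{jk})\ge0$, because no point of $Z_j$ lies strictly between two consecutive nodes.

The divided differences in (6) have order $m+|K_j|$ in $z_j$, and those in (7) have total order $m+1$. Thus every term of $R_I(\mathbf z)$ is nonnegative, and (8) gives $f\ge L_I$ on $Z$. This is dual feasibility, and taking expectations gives the bound. A primal feasible basic solution is a distribution with the prescribed moments that is concentrated on $Z_I$, where $f=L_I$, so it attains the bound. $\square$

## 5 An Illustrative Example

**Example 5.1** Let $s=2$, $m=3$, $K_1=\{3,4\}$ and $K_2=\{3\}$. Then $L_I$ has eleven terms, $R_{1I}=P+Q$ and $R_{2I}=A+B+C$, where

$$\begin{aligned}P&=[Z'_{14};Z_{20};f]\,\omega_{15}(z_1), & A&=[Z'_{12};Z_{21};f]\,\omega_{13}(z_1)\,\omega_{21}(z_2),\\ Q&=[Z_{10};Z'_{23};f]\,\omega_{24}(z_2), & B&=[Z'_{11};Z_{22};f]\,\omega_{12}(z_1)\,\omega_{22}(z_2),\\ && C&=[Z'_{10};Z'_{22};f]\,\omega_{11}(z_1)\,\omega_{23}(z_2).\end{aligned}$$

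The array below shows which term survives for $f=\omega_{1a_1}\omega_{2a_2}$. An asterisk denotes the term of $L_I$ with subscript $(a_1,a_2)$.

$$\begin{array}{c|cccccc}a_2=4&Q&C&C&C&C&C\\a_2=3&*&C&C&C&C&C\\a_2=2&*&*&B&B&B&B\\a_2=1&*&*&*&A&A&A\\a_2=0&*&*&*&*&*&P\\\hline a_1&0&1&2&3&4&5\end{array}$$

Every position is covered exactly once, which is the content of Theorem 3.1 in this case.
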